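# What are *ad-hoc* auctions worth? Trader-triggered versus periodic auctions under independent Lévy trading needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *ad-hoc* electronic auction design (AHEAD), any trader may call the next auction. We determine what this right is worth compared with the best periodic auctions. Our model is regenerative and has any number of traders. Their needs are independent, privately observed, centred, square-integrable Lévy processes. Waiting penalties are quadratic and each auction has a fixed cost. Up to universal constants, the best relative saving is an explicit moment of the largest single imbalance. A quadratically decreasing trigger charge achieves this order in every stationary equilibrium, up to a discretisation error, and harms no trader. For many identical traders and an auction cost proportional to their number, we obtain exact asymptotics. The share of the full-information saving captured by AHEAD tends to $0$ when needs have a finite fourth moment, to $1/2$ for power tails of index $4$, and to $1$ for power tails of index in $(2,4)$.

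## 1 Introduction

### 1.1 Existing approaches: who decides when the market clears?

How often a market should clear is a long-standing question, see Garbade and Silber (1979), Budish et al. (2015), Du and Zhu (2017) and Jusselin et al. (2021). In these works the exchange chooses a duration. Derchu et al. (2020) propose to hand the decision to the traders. In their design, AHEAD, the price is frozen between auctions and any participant may open the next auction at a cost.

They study one cycle with two investors and complete information. They construct equilibria when triggers are restricted to a grid, and compare designs numerically. Their experiments favour AHEAD in many configurations, notably for large investors, but not in all. This leaves the main question open: in which markets, and by how much, do trader-triggered auctions improve on a clock?

A similar question arises in control theory. For one Brownian motion, resetting at a threshold divides the quadratic error of periodic resetting by three, at equal frequency (Åström and Bernhardsson, 2002). Andrén et al. (2017) treat several dimensions with a central observer. Meister et al. (2023) show that when many Brownian agents each watch their own state, a constant threshold does worse than the clock. To our knowledge, the value of the *best* decentralised rule was not known even for many Brownian agents. Strategic behaviour adds a further difficulty, since each trader would like someone else to pay for the auction.

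### 1.2 Many traders and successive auctions

We keep several ingredients of Derchu et al. (2020): the quadratic penalty for unexecuted volume, the linear clearing price, the triggering cost, the deadline and the random resolution of ties. We allow any number of heterogeneous traders and an infinite sequence of auctions. As in Antill and Duffie (2021), trading needs are privately observed Lévy processes.

The model is a reduced form and does not contain their game. Trading at the frozen price is not modelled: our needs are those which this trading leaves unserved. Traders submit their whole imbalance to each auction, so their only strategic decision is when to call it. The triggering cost is a monetary charge.

### 1.3 Our contribution

Measure each trader's penalty rate at the end of an optimal period, relative to the expected total rate. Let $\psi$ be the function in (2) below, which behaves like $y^2/2$ near zero and grows linearly at infinity. Our main findings are as follows.

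First, in every market of our model and up to universal constants, the best saving of AHEAD is the expectation of $\psi$ at the *largest* penalty rate. The saving of an exchange which observes everything is the *sum* over traders of the expectations of $\psi$. One explicit trigger charge achieves the order of the best AHEAD saving in every stationary equilibrium, on a fine enough grid.

Second, for many identical traders and an auction cost proportional to their number, we find exact equivalents of both savings. No moment beyond the second is needed. These equivalents reveal a transition at tail index $4$. For power tails of index in $(2,4)$, AHEAD asymptotically obtains the whole full-information saving. With a finite fourth moment, it obtains a vanishing share, whatever the charges. For $n$ Brownian traders, the two savings are equivalent to $2(\log n)^2/n^2$ and $1/n$.

The main new tool is a covariance inequality for the minimum of independent times, Lemma 3.1. The equilibrium bound adapts the split between revenue and utility used for posted prices (Feldman et al., 2015). Our optimal charge follows the expected externality principle of d'Aspremont and Gérard-Varet (1979); see also Kruse and Strack (2015) for stopping problems.

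Section 2 presents the model. Section 3 gives the value of *ad-hoc* auctions and Section 4 compares it with full information. Most proofs are in the Appendix.

## 2 Model

### 2.1 Framework

There are $n\ge2$ traders, and time is counted from the last auction. The signed unexecuted need of trader $i$ is $X^i_t$. We assume that $X^1,\dots,X^n$ are independent centred Lévy processes started at zero, with
$$v_i=\mathbb E[(X^i_1)^2]\in(0,\infty).$$
Trader $i$ observes $X^i$ and a private independent randomising device, available at time $0$. They generate the augmented filtration $\mathbb F^i$. We write $\mathbb F$ for the joint filtration.

Trader $i$ pays a penalty $q(X^i_t)^2$ per unit of time. An auction is instantaneous and costs $\kappa>0$. It executes all imbalances and starts an independent copy of the market.

At an auction held at an integrable stopping time $\tau$, a market maker with slope $K$ absorbs the net demand. The clearing price then exceeds the efficient price by $\sum_jX^j_\tau/K$. By Wald's identity, this costs trader $i$ on average $v_i\mathbb E[\tau]/K$. This cost per unit of time does not depend on $\tau$, so we omit it.

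We choose the units of time, money and volume so that
$$q=1,\qquad \sum_iv_i=1,\qquad \kappa=\tfrac12 .$$
We set
$$Y^i_t=(X^i_t)^2,\qquad Z_t=\sum_iY^i_t,\qquad Y^*_t=\max_iY^i_t .$$

### 2.2 Objectives

**Definition 2.1.** A *rule* is an $\mathbb F$-stopping time $\tau$ with $0<\mathbb E[\tau]<\infty$. It is a *trigger rule* if $\tau=\min_i\tau_i$, where each $\tau_i$ is an $\mathbb F^i$-stopping time.

A deadline can be included in the $\tau_i$. Trigger rules thus describe every design in which the first request opens the auction and no other information circulates.

The long-run cost per unit of time of a rule is
$$\rho(\tau)=\frac{\frac12+\mathbb E\int_0^\tau Z_t\,dt}{\mathbb E[\tau]}.\tag{1}$$
For a deterministic period $T$ it equals $(1+T^2)/(2T)$. The best periodic auctions therefore have period $1$ and cost $1$, and the relative saving of a rule is $G(\tau)=1-\rho(\tau)$. We define
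$$G^{\rm ah}=\sup_{\text{trigger rules}}G(\tau),\qquad G^{\rm fi}=\sup_{\text{rules}}G(\tau).$$
The second quantity is the saving of a fully informed exchange.

### 2.3 The AHEAD game

The exchange announces a deadline $T$, a set $\mathbb T\subset(0,T]$ of permitted times containing $T$, and a bounded charge $\varphi$ with $\varphi(T)=0$. Each trader chooses a $\mathbb T$-valued $\mathbb F^i$-stopping time $\tau_i$, which he uses in every cycle.

The auction takes place at $\tau=\min_i\tau_i$. Its initiator $W$ is drawn uniformly among the traders with $\tau_i=\tau$ and pays $\varphi(\tau)$. The remainder $\frac12-\varphi(\tau)$, which may be negative, is shared in proportion to the $v_i$. The cost of trader $i$ is
$$\rho_i=\frac1{\mathbb E[\tau]}\,\mathbb E\Big[\int_0^\tau Y^i_t\,dt+v_i\big(\tfrac12-\varphi(\tau)\big)+\varphi(\tau)\mathbf 1_{W=i}\Big].$$
The budget is balanced, so $\sum_i\rho_i=\rho(\tau)$. Under the best periodic auctions, $\rho_i=v_i$.

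**Definition 2.2.** A (stationary) *equilibrium* is a profile $(\tau_1,\dots,\tau_n)$ such that no trader $i$ can lower $\rho_i$ by changing $\tau_i$.

**Proposition 2.1.** *If $\mathbb T$ is finite, an equilibrium exists.*

*Proof.* See Appendix A. ∎

The *quadratic design* with coefficient $\theta\ge1$ and mesh $\delta$ has
$$T=1,\qquad \varphi(t)=\tfrac\theta2(1-t)^2,\qquad \mathbb T=\{\delta,2\delta,\dots,1\},$$
where $1/\delta$ is an integer. The case $\delta=0$ stands for $\mathbb T=(0,1]$. This design depends on the laws of the needs only through their variances.

## 3 The value of *ad-hoc* auctions

For $y\ge0$, let
$$\psi(y)=\int_0^1(1-r)(y-r)_+\,dr=\begin{cases}y^2/2-y^3/6,&y\le1,\\ y/2-1/6,&y\ge1,\end{cases}\tag{2}$$
and define
$$\Lambda=\mathbb E\,\psi(Y^*_1),\qquad H=\sum_i\mathbb E\,\psi(Y^i_1).$$

To interpret $\psi$, suppose that a need with penalty rate $y$ appears at time $s$. Bringing the auction forward by $r\le1-s$ saves $yr$ and costs $r^2/2$. Optimising in $r$ and averaging over $s\in[0,1]$ gives $\psi(y)$.

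### 3.1 Arbitrary markets

**Theorem 3.1.** *There are universal constants $0<c<C$ such that the following holds in every market of Section 2.*

*(i) $c\Lambda\le G^{\rm ah}\le C\Lambda$.*

*(ii) In the quadratic design with $\theta=2$ and mesh $\delta\ge0$, every equilibrium satisfies $\rho_i\le v_i$ for all $i$, and $G(\tau)\ge c\Lambda-\delta^2$.*

*(iii) $cH\le G^{\rm fi}\le CH$.*

*Proof.* See Appendix B. ∎

The upper bound in (i) rests on the next lemma. For $b>0$ and $y\ge0$, set
$$h_b(y)=\max_{0\le m\le b}\big(ym-\tfrac12m^2\big)=\int_0^b(y-r)_+\,dr .$$

**Lemma 3.1.** *Let $(\tau_i,Y_i)_{i\le n}$ be independent pairs, with $Y_i\ge0$ integrable and all $\tau_i$ in a common interval of length $b$. Let $\tau=\min_i\tau_i$ and $Y^*=\max_iY_i$. For every $\lambda>0$,*
$$-\operatorname{Cov}\Big(\tau,\sum_iY_i\Big)-\frac\lambda2\operatorname{Var}\tau\le\lambda\,\mathbb E\,h_b(Y^*/\lambda).$$

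*Proof.* By adding small independent uniform variables to the $\tau_i$ and passing to the limit, we may assume that they have densities. We may also take the interval to be $[0,b]$. Put $S(t)=\mathbb P(\tau>t)$, $R(t)=\mathbb E(\tau-t)_+$ and $m=R/S\in[0,b]$, with $m=0$ where $S=0$.

Let $\tau^{(i)}$ be the minimum obtained when $\tau_i$ is replaced by an independent copy. It has the law of $\tau$, is independent of $(\tau_i,Y_i)$, and satisfies $\tau^{(i)}-\tau\le(\tau^{(i)}-\tau_i)_+$. Hence
$$-\operatorname{Cov}(\tau,Y_i)=\mathbb E\big[Y_i(\tau^{(i)}-\tau)\big]\le\mathbb E\big[Y_i\,m(\tau_i)S(\tau_i)\big]\le\mathbb E\big[Y_i\,m(\tau);\ \tau_j>\tau_i\ \forall j\ne i\big].$$
These events are disjoint, so the sum over $i$ is at most $\mathbb E[Y^*m(\tau)]$.

Since $R'=-S$, integration by parts gives the classical identity (Hall and Wellner, 1981)
$$\mathbb E[m(\tau)^2]=\int R^2\,d(1/S)=-R(0)^2+2\int R\,dt=\operatorname{Var}\tau .$$
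The left-hand side of the lemma is therefore at most $\mathbb E[Y^*m(\tau)-\lambda m(\tau)^2/2]$. We conclude by maximising over $m\in[0,b]$. ∎

### 3.2 Large markets

Fix a centred Lévy process $\xi$ with $\mathbb E[\xi_1^2]=1$. In the *$n$-th market*, the $X^i$ are independent copies of $\xi/\sqrt n$. Before normalisation, this corresponds to $n$ identical traders and an auction cost proportional to $n$.

**Theorem 3.2.** *For every such $\xi$, as $n\to\infty$,*
$$G^{\rm ah}_n\sim\Lambda_n,\qquad G^{\rm fi}_n\sim H_n-\frac1{2n}.$$
*Moreover, there are deadlines, finite grids and charges $\varphi_n$ for which the AHEAD game has a symmetric equilibrium with saving equivalent to $\Lambda_n$.*

*Proof.* See Appendix C. ∎

## 4 Assessment of *ad-hoc* auctions

### 4.1 Comparison with periodic auctions

By convexity, $\psi(\mathbb E Y^*_1)\le\Lambda\le\mathbb E[Y^*_1]/2$. Along any sequence of markets, the advantage of AHEAD therefore vanishes if and only if $\mathbb E[Y^*_1]\to0$.

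The advantage persists when one trader carries a fixed share $v$ of the variance, since then $\Lambda\ge\psi(v)$. This is in line with the role of large investors in the experiments of Derchu et al. (2020). It also persists when all traders are small on average but a fixed share of the variance comes from rare large blocks.

### 4.2 Comparison with a fully informed exchange

**Theorem 4.1.** *Consider the markets of Section 3.2, and let $A>0$.*

*(i) If $\mathbb E[\xi_1^4]<\infty$, then $G^{\rm fi}_n\sim(\mathbb E[\xi_1^4]-1)/(2n)$ and $G^{\rm ah}_n/G^{\rm fi}_n\to0$. If $\xi$ is a Brownian motion, then $G^{\rm ah}_n\sim2(\log n)^2/n^2$.*

*(ii) If $\mathbb P(|\xi_1|>u)\sim Au^{-4}$, then $G^{\rm fi}_n\sim A(\log n)/n$ and $G^{\rm ah}_n/G^{\rm fi}_n\to1/2$.*

*(iii) If $\mathbb P(|\xi_1|>u)\sim Au^{-\alpha}$ with $2<\alpha<4$, then*
$$G^{\rm ah}_n\sim G^{\rm fi}_n\sim\frac{8A\,n^{1-\alpha/2}}{(\alpha-2)(4-\alpha)(6-\alpha)}.$$
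*In this case, every sequence of equilibria of the quadratic design with $\theta=1$ and meshes $\delta_n\to0$ has a saving equivalent to $G^{\rm fi}_n$.*

*Proof.* See Appendix D. ∎

A trigger exploits only those events which are rare enough to concern about one trader per cycle. With light tails, the useful information is spread over many ordinary traders and is lost. With heavy tails, it sits with a single trader. At index $4$, the penalty rates between $1/n$ and $1$ contribute equally on a logarithmic scale, and only those above $n^{-1/2}$ are rare. This explains the share $1/2$.

**Remark 4.1.** Independence is essential to our proofs, and we have not optimised the constants of Theorem 3.1. Correlated needs, strategic bidding within the auction and strategic trading at the frozen price remain open.

## Appendix A: Preliminaries and proof of Proposition 2.1

Let $\chi(y)=y\wedge y^2$. We have $\chi/3\le\psi\le\chi/2$, and $h_b$ is comparable to $\chi$ with constants depending on $b$. Both $f=\psi$ and $f=h_b$ satisfy $f(\lambda y)\le\lambda^2f(y)$ for $\lambda\ge1$. The ratio $h_b/b$ is nonincreasing in $b$.

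The processes $M^i_t=Y^i_t-v_it$ and $M_t=Z_t-t$ are $\mathbb F$-martingales. Set
$$\Gamma(\tau)=\mathbb E\int_0^\tau(1-Z_t)\,dt-\tfrac12 ,$$
so that $G(\tau)=\Gamma(\tau)/\mathbb E[\tau]$. If $\Gamma(\tau)\ge0$, then $\mathbb E[\tau]\ge1/2$. For $\tau\le T$ we have $\mathbb E\int_0^\tau M^i_t\,dt=\mathbb E[\tau M^i_T]$. With $D=1-\tau$, this gives
$$\Gamma(\tau)=\mathbb E\big[DM_T-\tfrac12D^2\big].\tag{3}$$

For $0<s\le t$, the vector $X=(X^1,\dots,X^n)$ satisfies $\mathbb E[X_t|X_s]=X_s$ and $\mathbb E[X_s|X_t]=(s/t)X_t$. By Jensen's inequality, for $f$ convex and nondecreasing and for $Y=Y^i$ or $Y=Y^*$,
$$\mathbb Ef(Y_s)\le\mathbb Ef(Y_t)\le\mathbb Ef\big((t/s)^2Y_s\big).\tag{4}$$
The same holds for the maximum over any subset of traders. Since $|M^i_t|\le Y^i_t\vee\mathbb EY^i_t$, we deduce
$$\sum_i\mathbb E\chi(|M^i_t|)\le CH,\qquad t\le8.\tag{5}$$

Finally, let $f(0)=0$ and let $f'$ be Lipschitz and bounded on $[-t,\infty)$. Put
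$$R_f(x,y)=f(x+y)-f(x)-f'(x)y=\int_0^y(y-s)f''(x+s)\,ds,$$
and $\Sigma_k=\sum_{i<k}M^i_t$. Independence gives
$$\mathbb Ef(M_t)=\sum_k\mathbb E\,R_f(\Sigma_k,M^k_t),\qquad \mathbb E|\Sigma_k|\le\mathbb E|M_t|.\tag{6}$$

**Lemma A.1.** *There is a universal $\Lambda_0>0$ such that, if $\Lambda\le\Lambda_0$, every rule satisfies*
$$\mathbb E\Big[\mathbf 1_{\tau>8}\int_8^\tau(1-Z_t)\,dt\Big]\le12\,\mathbb P(\tau>8).$$
*Consequently, with $D=1-\tau\wedge8$,*
$$\Gamma(\tau)\le\mathbb E\big[DM_8-\tfrac14D^2\big].\tag{7}$$

*Proof.* Let $a=\sqrt{6\Lambda}\le1$. Then $\mathbb P(Y^*_1>a)\le3\Lambda/a^2=1/2$. For $z\ge a$, independence gives
$$\sum_i\mathbb P(Y^i_1>z)\le-\log\mathbb P(Y^*_1\le z)\le2\,\mathbb P(Y^*_1>z).$$
Hence $\sum_i\mathbb E(Y^i_1-a)_+\le2\,\mathbb E\chi(Y^*_1)/a\le a$. In particular $v_i\le2a$.

Let $t\le4$. By (4), $\sum_i\mathbb E(Y^i_t-16a)_+\le16a$. The variance of $\sum_i(Y^i_t\wedge16a)$ is at most $64a$. Thus $\mathbb E|M_t|\le32a+8\sqrt a$.

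Let $x\in\mathbb R^n$ be a multiple of a unit vector $e$. Then $|x+X_t|^2\ge Z_t-\langle X_t,e\rangle^2$ and $\mathbb E\langle X_t,e\rangle^2\le8a$. For $a$ small enough, we get $\mathbb E[|x+X_t|^2\wedge4]\ge t-1$, and so
$$\mathbb E\int_0^4\big(1-|x+X_t|^2\wedge4\big)\,dt\le0\quad\text{for every }x.$$

Let $\bar\tau$ be the first multiple of $4$ not smaller than $\tau$. The Markov property on each block gives $\mathbb E[\mathbf 1_{\tau>8}\int_8^{\bar\tau}(1-Z_t\wedge4)\,dt]\le0$. The integral over $[\tau,\bar\tau]$ is at least $-12$, which proves the first claim. The second follows from (3) and $49\,\mathbb P(\tau>8)\le\mathbb E[D^2]$. ∎

**Lemma A.2.** *For any nonempty set $I$ of traders, let $\mu=\max_{i\in I}(M^i_{1/2})_+$. Then $\mathbb E\,\psi(\max_{i\in I}Y^i_1)\le C\,\mathbb E\chi(\mu)$, with $C$ universal.*

*Proof.* Write $X^i_t/\sqrt{v_it}=U+V$, where $U,V$ are i.i.d. and centred with variance $1/2$. Let $\gamma=\mathbb E|(U+V)^2-1|$. Conditioning on $U$ gives $\mathbb E|U^2-\frac12|\le\gamma$. Therefore
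$$2(\mathbb E|U|)^2=\mathbb E|2UV|\le3\gamma,\qquad \mathbb E|U|\ge(1-2\gamma)/\sqrt2 .$$
These inequalities force $\gamma\ge1/7$, so $\mathbb E(M^i_{1/2})_+\ge v_i/28$.

It follows that $\max_{i\in I}Y^i_{1/2}\le\mu+14\,\mathbb E\mu$. By (4) and convexity,
$$\mathbb E\,\psi\big(\max_{i\in I}Y^i_1\big)\le\mathbb E\,\psi(4\mu+56\,\mathbb E\mu)\le\mathbb E\,\psi(60\mu)\le C\,\mathbb E\chi(\mu).\qquad∎$$

*Proof of Proposition 2.1.* Strategies correspond to adapted families $p_t=\mathbb P(\tau_i=t\,|\,X^i)\ge0$ with $\sum_{t\in\mathbb T}p_t=1$. These form a convex weak-$*$ compact set. Hence the vectors
$$\big(\mathbb P(\tau_i=t),\ \mathbb E[M^i_T;\tau_i=t]\big)_{t\in\mathbb T}$$
form a convex compact set of finite dimension.

By independence, the numerator and denominator of $\rho_i$ are multi-affine functions of the $n$ vectors. The denominator is at least $\min\mathbb T>0$. So $\rho_i$ is continuous and is linear-fractional in the vector of trader $i$. Best response sets are therefore convex, and Kakutani's theorem applies. ∎

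## Appendix B: Proof of Theorem 3.1

*Step 1: Upper bounds.* Since $G\le1$ and $\Lambda\le H$, we may assume $\Lambda\le\Lambda_0$. As $G\le2\Gamma$ whenever $G\ge0$, it suffices to bound $\Gamma$.

For a trigger rule, apply Lemma 3.1 to the pairs $(\tau_i\wedge8,Y^i_8)$ with $\lambda=1/2$. By (7) and (4),
$$\Gamma(\tau)\le\tfrac12\,\mathbb E\,h_8(2Y^*_8)\le C\Lambda .$$

For a general rule, (7) and $|D|\le7$ give $\Gamma(\tau)\le C\,\mathbb Ef(M_8)$, where $f(x)=h_4(|x|)$. Since $f''=\mathbf 1_{[-4,4]}$,
$$\mathbf 1_{|x|\le2}\,h_2(|y|)\le R_f(x,y)\le h_8(|y|).\tag{8}$$
Then (5) and (6) yield $\Gamma(\tau)\le CH$.

*Step 2: Lower bound in (iii).* Let $D$ be the projection of $M_{1/2}$ on $[-\frac12,\frac12]$, and take $\tau=1-D\le3/2$. By (3), $\Gamma(\tau)=\mathbb E\,h_{1/2}(|M_{1/2}|)\ge c\,\mathbb Ef(M_{1/2})$.

At $t=1/2$ we have $\mathbb E|\Sigma_k|\le1$, so $\mathbb P(|\Sigma_k|\le2)\ge1/2$. By (6) and (8), $\Gamma(\tau)\ge c\sum_i\mathbb E\chi(|M^i_{1/2}|)$. Lemma A.2, applied to singletons, gives $\Gamma(\tau)\ge cH$.

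*Step 3: Deviations in the quadratic design.* Let $\theta\ge1$. Put $D_i=1-\tau_i$, $D_{-i}=\max_{j\ne i}D_j$, $D=1-\tau$ and $g_i=v_i-\rho_i$, so that $G=\sum_ig_i$. Note that $D=D_{-i}+(D_i-D_{-i})_+$ and that $D_{-i}$ is independent of $M^i$. The computation leading to (3) then gives
$$g_i\,\mathbb E[\tau]=\tfrac{\theta-1}2v_i\,\mathbb E[D^2]+\mathbb E\big[(D_i-D_{-i})_+M^i_1\big]-\tfrac\theta2\,\mathbb E\big[D_i^2\mathbf 1_{W=i}\big].$$

Consider an equilibrium, and recall that cycles last at most $1$. The deviation $\tau_i=1$ shows that
$$g_i\ge\tfrac{\theta-1}2v_i\,\mathbb E[D_{-i}^2]\ge0.\tag{9}$$
Any other deviation $\tau_i=1-D'$ shows that
$$g_i\ge\mathbb E\big[(D'-D_{-i})_+M^i_1\big]-\tfrac\theta2\,\mathbb E[D'^2].\tag{10}$$
When the right-hand side is negative, (10) follows from (9).

*Step 4: Proof of (ii) and of the lower bound in (i).* Take $\theta=2$. If some trader has $v_i>1/2$, let $I=\{i\}$. Otherwise let $I$ contain all traders. We claim that
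$$\mathbb E[D_{-i}^2]\le4G,\qquad i\in I.$$
In the first case this follows directly from (9). In the second, $D_{-j}=D$ for all $j$ but at most one. Hence $\sum_jv_jD_{-j}^2\ge D^2/2$, and summing (9) proves the claim.

Let $d=2\sqrt G+\delta$. If $d>1/16$, then $\Lambda\le1/2\le C(G+\delta^2)$. Suppose now that $d\le1/16$.

For $i\in I$, put $\mu_i=(M^i_{1/2})_+$ and $r=\frac14(\mu_i\wedge1)\mathbf 1_{\mu_i\ge16d}$. Let $D'$ be $r$ rounded down to the grid. This is a valid deviation, since $r\le1/4$ is known at time $1/2$. On $\{\mu_i\ge16d\}$ we have $4d\le r\le\mu_i/4$. So (10) gives
$$g_i\ge\mathbb E\big[\mu_i(r-d)-r^2;\ \mu_i\ge16d\big]\ge\tfrac18\,\mathbb E\big[\chi(\mu_i);\ \mu_i\ge16d\big].$$
Summing over $I$ yields $\mathbb E\chi(\max_{i\in I}\mu_i)\le8G+256d^2$. By Lemma A.2,
$$\mathbb E\,\psi\big(\max_{i\in I}Y^i_1\big)\le C(G+\delta^2).$$
The left-hand side equals $\Lambda$ in the second case. In the first case it is at least $\psi(1/2)\ge c\Lambda$. This proves (ii).

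Equilibria exist for all $\delta>0$ and are trigger rules. Letting $\delta\to0$ completes the proof of (i). ∎

## Appendix C: Proof of Theorem 3.2

We have $\Lambda_n\le\mathbb E[Y^*_1]/2\to0$. A nondegenerate infinitely divisible law is unbounded, so $n^2\Lambda_n\to\infty$. By Fatou's lemma, $\liminf nH_n\ge\mathbb E[\xi_1^4]/2\ge3/2$, so $H_n-1/(2n)$ is of order $H_n$. The law of large numbers gives $\sup_{t\le8}\mathbb E|M_t|\to0$.

By (7), $\mathbb E(1-\tau\wedge8)^2\to0$ uniformly over rules with $\Gamma(\tau)\ge0$. It is thus enough to prove upper bounds for $\Gamma$, and matching lower bounds with rules bounded by $2$.

Fix $\varepsilon\in(0,1/2)$ and set $t_0=1-\varepsilon$, $t_1=1+\varepsilon^2$. Terms $O(\varepsilon)$ have absolute constants. All other symbols $o$ and $O$ refer to $n\to\infty$ with $\varepsilon$ fixed. Let $\Pi_n$ be the Lévy measure of $\xi/\sqrt n$, and
$$e_n(r)=n\int(x^2-r)_+\,\Pi_n(dx),\qquad E_n=\int_\varepsilon^1(1-r)\,e_n(r)\,dr .$$

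### C.1 Two estimates

Let $s_i$ be the first time at which $X^i$ has a jump whose square $J_i$ exceeds $\varepsilon$. Such jumps arrive at rate $\ell=\Pi_n(x^2>\varepsilon)\le1/(n\varepsilon)$.

**Lemma C.1.** *(a) Uniformly on $\{s_i\le t\le1\}$, the conditional expectations of $|Y^i_t-J_i|$ and $|Z_t-t-J_i|$ given $(s_i,J_i)$ are $o(1)J_i$.*

*(b) $n\int_{x^2>\varepsilon}x^2\,\Pi_n(dx)=O(\Lambda_n)$.*

*(c) Uniformly in $t\in[0,1]$ and $r\in[\varepsilon,1]$,*
$$n\,\mathbb E(Y^1_t-r)_+=t\,e_n(r)+o(\Lambda_n),\qquad\mathbb E(Y^*_1-r)_+=e_n(r)+o(\Lambda_n).$$

*Proof.* (a) Before $s_i$, the process $X^i$ coincides with the process deprived of its large jumps. The latter is independent of these jumps. On $[0,1]$ its variance is at most $1/n$ and its mean is at most $1/(n\sqrt\varepsilon)$ in absolute value. After $s_i$ we use the strong Markov property. Thus $X^i_t$ differs from the jump by a variable with conditional second moment $O(1/n)$. Since $J_i>\varepsilon$, the first claim follows. The second follows because $\sum_{j\ne i}Y^j_t\to t$ in $L^1$, uniformly in $t\le1$.

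(b) For fixed $z_0>0$ we have $n\mathbb P(Y^1_1>z_0)\to0$. Hence $\mathbb P(Y^*_1>z)=(1+o(1))\,n\mathbb P(Y^1_1>z)$ uniformly in $z\ge z_0$, and
$$n\,\mathbb E(Y^1_1-z)_+=(1+o(1))\,\mathbb E(Y^*_1-z)_+=O(\Lambda_n).\tag{11}$$
By (a), $\mathbb E(Y^1_1-\varepsilon/2)_+\ge\frac13\mathbb E[J_1;s_1\le1]$ for large $n$. Since $\ell\to0$, this proves (b). The same proof applies to any fixed threshold in place of $\varepsilon$.

(c) By (11) and (4), $\sup_{t\le1}n\mathbb P(Y^1_t>z)=O(\Lambda_n)$ for each fixed $z>0$.

Given $\zeta>0$, smooth the kinks of $(x^2-r)_+$ to obtain a function $F$ with
$$|F(x)-(x^2-r)_+|\le\zeta\mathbf 1_{x^2>\varepsilon/2},$$
and with $F''$, $F'''$ bounded uniformly in $r$. Then $F$ vanishes on $[-2b,2b]$, where $b=\sqrt{\varepsilon/8}$. The generator of $X^1$ is
$$\mathcal LF(z)=\tfrac12\sigma_n^2F''(z)+\int R_F(z,x)\,\Pi_n(dx),\qquad\sigma_n^2+\int x^2\,\Pi_n(dx)=\frac1n .$$
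We have $|R_F|+|\partial_zR_F|\le Cx^2$, and $R_F(z,x)=0$ when $|z|,|x|\le b$. So, with $C$ depending on $\zeta$ and $\varepsilon$,
$$|\mathcal LF(z)-\mathcal LF(0)|\le C|z|\int_{|x|>b}x^2\,\Pi_n(dx)+\frac Cn\mathbf 1_{|z|>b}.$$
Dynkin's formula, (b) and $\mathbb E|X^1_t|\le n^{-1/2}$ give
$$n\,\mathbb EF(X^1_t)=tn\int F\,d\Pi_n+o(\Lambda_n).$$
Replacing $F$ by $(x^2-r)_+$ costs $\zeta\,O(\Lambda_n)$, with a constant independent of $\zeta$. Letting $\zeta\to0$ proves the first claim. The second follows from (11). ∎

By (2) and Lemma C.1(c),
$$\begin{aligned}\Lambda_n&=E_n+(1+O(\varepsilon))\,\mathbb Eh_\varepsilon(Y^*_1)+o(\Lambda_n),\\ H_n&=E_n+(1+O(\varepsilon))\,n\,\mathbb Eh_\varepsilon(Y^1_1)+o(\Lambda_n).\end{aligned}\tag{12}$$

For real $x$, let $\tilde h(x)=\max_{D\le\varepsilon}(Dx-D^2/2)$. Then $\tilde h''=\mathbf 1_{(-\infty,\varepsilon]}$, and $\tilde h=h_\varepsilon$ on $\mathbb R_+$.

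**Lemma C.2.** *(a) For $t\in\{t_0,t_1\}$,*
$$E_n+\mathbb E\tilde h(M_t)=H_n-\tfrac1{2n}+(O(\varepsilon)+o(1))H_n .$$
*(b) Uniformly in $t\le1$ and $r\in[\varepsilon,1]$, $\ \mathbb E(M_t-r)_+\le t\,e_n(r)+o(H_n)$.*

*Proof.* Let $f(0)=f'(0)=0$, and let $f''$ be the indicator of an interval whose finite endpoints lie in $[\varepsilon/2,1]$ and which is bounded above. The difference $|R_f(x,y)-f(y)|$ is at most $\min(2|xy|,y^2/2)$, and it vanishes if $|x|+|y|<\varepsilon/2$. It is therefore at most $C_\varepsilon|x|\chi(|y|)$. By (5) and (6), uniformly in such $f$ and in $t\le2$,
$$\mathbb Ef(M_t)=n\,\mathbb Ef(M^1_t)+o(H_n).\tag{13}$$

For (a), take $f=\tilde h$. For $y\ge0$, Taylor's formula gives
$$\tilde h(y-t/n)=h_\varepsilon(y)-\frac tn(y\wedge\varepsilon)+\frac{t^2}{2n^2}\,\omega(y),$$
where $\omega\in[0,1]$ and $\omega(y)=1$ for $y\le\varepsilon$. Since $n\,\mathbb E[Y^1_t\wedge\varepsilon]\to t$,
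$$n\,\mathbb E\tilde h(M^1_t)=n\,\mathbb Eh_\varepsilon(Y^1_t)-\frac{t^2}{2n}+o(1/n).$$
We conclude by (4) and (12).

For (b), take $f''=\mathbf 1_{[r-\zeta,r]}$ with $\zeta\le\varepsilon/2$. Then
$$(x-r)_+\le f(x)/\zeta\le(x-r)_++\zeta\mathbf 1_{x>\varepsilon/2}.$$
Apply (13), the bound $M^1_t\le Y^1_t$ and Lemma C.1(c), and then let $\zeta\to0$. ∎

### C.2 Upper bounds

We split the integral
$$\Gamma(\tau)=\int_0^\infty\big(\mathbb E[1-Z_t;\tau>t]-(1-t)_+\big)\,dt$$
at $t_0$ and $t_1$.

*Step 1: Late times.* We have $12\,\mathbb P(\tau>8)\le\int_2^8\frac{t-1}2\mathbb P(\tau>t)\,dt$. By Lemma A.1, the contribution of $[t_1,\infty)$ is thus at most
$$\int_{t_1}^8\mathbb E\Big(\frac{1+t}2-Z_t\Big)_+dt .$$
On this range $(1+t)/2\le t-\varepsilon^2/2$. Choose $L$ such that $\mathbb E[\xi_t^2\wedge L]\ge t-\varepsilon^2/4$ for all $t\le8$. By Hoeffding's inequality the contribution is exponentially small in $n$, and hence $o(\Lambda_n)$.

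*Step 2: Early times.* Let $t\le t_0$ and $r=1-t$. For any rule, the integrand equals $\mathbb E[M_t-r;\tau\le t]\le\mathbb E(M_t-r)_+$. By Lemma C.2(b), the contribution is at most $E_n+o(H_n)$.

For a trigger rule, put $S=\mathbb P(\tau>t)$. Independence gives $\mathbb E[Y^i_t;\tau>t]\ge S\,\mathbb E[Y^i_t;\tau_i>t]$. Hence
$$-\mathbb E[M^i_t;\tau>t]\le S\,\mathbb E[Y^i_t;\tau_i\le t]\le\mathbb E(Y^i_t-r)_++rS\,\mathbb P(\tau_i\le t).$$
The quantity $S\sum_i\mathbb P(\tau_i\le t)$ is at most the probability that exactly one $\tau_i$ is at most $t$, and so at most $1-S$. The integrand, which equals $-\mathbb E[M_t;\tau>t]-r(1-S)$, is therefore at most $n\,\mathbb E(Y^1_t-r)_+$. By Lemma C.1(c), the contribution is at most $E_n+o(\Lambda_n)$.

*Step 3: Times near $1$.* The contribution of $[t_0,t_1]$ equals $\Gamma((\tau\vee t_0)\wedge t_1)$. By (3), it is at most $\mathbb E\tilde h(M_{t_1})$. For a trigger rule, (3), Lemma 3.1 with $\lambda=1$ and (4) bound it by
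$$\mathbb E\,h_{\varepsilon+\varepsilon^2}(Y^*_{t_1})\le(1+O(\varepsilon))\,\mathbb E\,h_\varepsilon(Y^*_1).$$

Add the three contributions and use (12) and Lemma C.2(a). Letting $n\to\infty$ and then $\varepsilon\to0$ gives both upper bounds.

### C.3 Lower bounds

*Step 1: A decision at time $t_0$.* With full information, take $\tau^\circ=1-(M_{t_0}\wedge\varepsilon)\in[t_0,2]$. By (3), $\Gamma(\tau^\circ)=\mathbb E\tilde h(M_{t_0})$.

We now build a trigger rule. Using his private device, trader $i$ can write $M^i_{t_0}=p(w_i)$, where $w_i$ is uniform on $(0,1)$ and known at $t_0$, and $p$ is nonincreasing. Set
$$P(w)=\int_0^wp,\qquad a(w)=p(w)+\frac{P(w)}{1-w},\qquad b(w)=\frac{nP(w)}{1-w}.$$
The mean of $p$ on $(w,1)$ is $-P(w)/(1-w)$. It follows that $a\ge p_+$, that $0\le b\le t_0$, and that $b'=na/(1-w)\ge0$.

Let $w_*=\min_iw_i$. Given $w_*$, the other $w_i$ are uniform on $(w_*,1)$. Hence $\mathbb E[M_{t_0}|w_*]=f(w_*)$, where
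$$f=a-b=p-\tfrac{n-1}nb$$
is nonincreasing and at least $-1$. Let $\tau^\circ_i=1-(f(w_i)\wedge\varepsilon)\in[t_0,2]$ and $\tau^\circ=\min_i\tau_i^\circ$. By (3), $\Gamma(\tau^\circ)=\mathbb E\tilde h(f(w_*))$.

Evaluate $a$ and $b$ at $w_*$. Then
$$\mathbb E[b^2/2]=\int_0^1(1-w)^n\,b(w)b'(w)\,dw=\mathbb E[ab].$$
In other words, $\mathbb E[\tilde h(-b)+\tilde h'(-b)a]=0$. Therefore
$$\Gamma(\tau^\circ)=\mathbb E\,R_{\tilde h}(-b,a)\ge\mathbb E\,h_\varepsilon(a)\ge\mathbb E\,h_\varepsilon\big((Y^*_{t_0}-1/n)_+\big).$$
Removing the shift $1/n$ costs at most $\mathbb E[Y^*_{t_0}\wedge\varepsilon]/n=O(\sqrt{\Lambda_n}/n)=o(\Lambda_n)$. By (4),
$$\Gamma(\tau^\circ)\ge t_0^4\,\mathbb E\,h_\varepsilon(Y^*_1)-o(\Lambda_n).$$

*Step 2: Reaction to large jumps.* Let $B_i=\{s_i\le t_0\}$. Put $\sigma_i=s_i\vee(1-J_i)\le t_0$ on $B_i$ and $\sigma_i=\infty$ otherwise, and let $\sigma=\min_i\sigma_i$. For either rule of Step 1,
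$$\Gamma(\tau^\circ\wedge\sigma)-\Gamma(\tau^\circ)=\int_0^{t_0}\mathbb E[Z_t-1;\sigma\le t]\,dt+\mathbb E\Big[\mathbf 1_{\sigma\le t_0}\int_{t_0}^{\tau^\circ}(Z_t-1)\,dt\Big].$$

Condition the last term on $\mathcal F_{t_0}$. It is at least $-2\sum_i\mathbb E[(1-Z_{t_0})_+;B_i]$. Since $t_0+J_i>1$, parts (a) and (b) of Lemma C.1 show that this bound is $o(\Lambda_n)$.

For the first term, let $r=1-t$ and note that $\{\sigma_i\le t\}=\{s_i\le t,\ J_i\ge r\}$. Two or more of the $B_i$ occur with probability at most $(n\ell)^2=O(\Lambda_n^2)$, and then we use $Z_t-1\ge-1$. When only $B_i$ occurs, we use
$$Z_t-1\ge J_i-r-|Z_t-t-J_i|.$$
By Lemma C.1, uniformly in $t\le t_0$,
$$\mathbb E[Z_t-1;\sigma\le t]\ge(1-n\ell)\,n\,\mathbb E[(J_1-r)_+;s_1\le t]-o(\Lambda_n)=t\,e_n(r)-o(\Lambda_n).$$

Thus $\Gamma(\tau^\circ\wedge\sigma)\ge\Gamma(\tau^\circ)+E_n-o(\Lambda_n)$. With (12) and Lemma C.2(a), this proves both lower bounds. The trigger rule we have built is symmetric.

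### C.4 Implementation in equilibrium

Round the trigger times above up to the grid $n^{-3}\mathbb N\cap(0,2]$. By (3), this changes $\Gamma$ by $O(n^{-3})=o(\Lambda_n)$. By the compactness used for Proposition 2.1, some strategy $\pi$ minimises $\rho$ among symmetric profiles on this grid. Its cost $\rho^*$ satisfies $1-\rho^*\sim\Lambda_n$. Let $T$ be the largest time used by $\pi$ with positive probability, and restrict the grid to $(0,T]$.

When trader $1$ plays $\nu$ and the others play $\pi$, define
$$L(\nu)=\mathbb E\Big[\int_0^\tau Z_t\,dt+\tfrac12-\rho^*\tau\Big].$$
If everybody plays the mixture $(1-s)\pi+s\nu$, the same expectation is nonnegative and vanishes at $s=0$. Its derivative there is $nL(\nu)$, so $L(\nu)\ge0$. This is the symmetric team argument of Emmons et al. (2022).

For a charge $\varphi$, let $L_1(\nu)=(\rho_1-\rho^*/n)\,\mathbb E[\tau]$. By independence, $L(\nu)-L_1(\nu)=\mathbb E[U(\tau_1)-V(\tau_1)]$, where
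$$U(t)=\mathbb E\Big[\int_0^\tau\sum_{j\ne1}Y^j_s\,ds+\frac{n-1}n\big(\tfrac12-\rho^*\tau\big)\Big],\qquad V(t)=\mathbb E\Big[\varphi(\tau)\Big(\mathbf 1_{W=1}-\frac1n\Big)\Big]$$
are computed with $\tau_1\equiv t$.

The quantity $V(t)$ is linear in the values $\varphi(s)$, $s\le t$. For $t<T$, the coefficient of $\varphi(t)$ is at least $\frac{n-1}n\mathbb P(\min_{j\ne1}\tau_j>t)>0$. We can therefore choose $\varphi$ recursively so that $U(t)=V(t)$ for all $t<T$, and set $\varphi(T)=0$.

By symmetry and budget balance, $L(\pi)=L_1(\pi)=0$. Since $\pi$ uses $T$ with positive probability, $U(T)=V(T)$ as well. Hence $L_1(\nu)=L(\nu)\ge0$ for every $\nu$, and $\pi$ defines a symmetric equilibrium. ∎

## Appendix D: Proof of Theorem 4.1

We apply Theorem 3.2 with
$$H_n=\int_0^\infty\psi'(z)\,n\mathbb P(\xi_1^2>nz)\,dz,\qquad\Lambda_n=\int_0^\infty\psi'(z)\,\mathbb P(Y^*_1>z)\,dz .$$

(i) Dominated convergence gives $nH_n\to\mathbb E[\xi_1^4]/2$. The expected maximum of $n$ i.i.d. integrable variables is $o(n)$, so $\Lambda_n\le\frac12\mathbb E[(Y^*_1)^2]=o(1/n)$. In the Brownian case, $nY^*_1/(2\log n)\to1$ in every $L^p$ with $p<\infty$. We conclude from $y^2/2-y^3/6\le\psi(y)\le y^2/2$.

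(ii) Fix a large $L$. The ranges $z\le L/n$ and $z\ge1/L$ contribute $O(1/n)$ to $H_n$. In between, the integrand is $A/(nz)$ up to a factor which tends to $1$ as $L\to\infty$. Hence $H_n\sim A(\log n)/n$.

For $\Lambda_n$, the ranges $z\le L/\sqrt n$ and $z\ge1/L$ contribute $O(1/n)$. In between,
$$\mathbb P(Y^*_1>z)=(1+O(L^{-2}))\,n\mathbb P(\xi_1^2>nz).$$
Hence $\Lambda_n\sim A(\log n)/(2n)$.

(iii) Let $\beta=\alpha/2\in(1,2)$. After multiplication by $n^{\beta-1}$, both $n\mathbb P(\xi_1^2>nz)$ and $\mathbb P(Y^*_1>z)$ converge to $Az^{-\beta}$ and are bounded by a multiple of $z^{-\beta}$. The equivalents follow by dominated convergence, since
$$\int_0^\infty\psi'(z)z^{-\beta}\,dz=\frac1{(\beta-1)(2-\beta)(3-\beta)}.$$

Now take equilibria of the quadratic design with $\theta=1$. By (9), $\Gamma\ge0$, so (3) gives $\mathbb E[D^2]\le2\,\mathbb E|M_1|\to0$.

Fix $\varepsilon$, and let $(s_i,J_i)$ be as in Appendix C. Consider the deviation in which $D'$ is $J_i\wedge(1-s_i)$ rounded down to the grid if $s_i<1$, and $D'=0$ otherwise. We use (10), Lemma C.1(a) and $\delta_n+\mathbb E[D_{-i}]\to0$. Uniformly in $i$, they give
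$$g_i\ge\mathbb E\big[h_{1-s_i}(J_i);s_i<1\big]-o(1)\,\mathbb E[J_i;s_i<1].$$
We have $\int_0^1h_{1-s}(y)\,ds=\psi(y)$. Summing over $i$ and using Lemma C.1(b), we get
$$G\ge n\int_{x^2>\varepsilon}\psi(x^2)\,\Pi_n(dx)-o(\Lambda_n)\ge E_n-o(\Lambda_n).$$
Finally, $n\,\mathbb E(Y^1_1-r)_+\le Cn^{1-\beta}r^{1-\beta}$, with $C$ depending only on $\xi$. So (12) gives
$$H_n-E_n\le C\varepsilon^{2-\beta}n^{1-\beta}+o(\Lambda_n).$$
Letting $n\to\infty$ and then $\varepsilon\to0$ shows that $G\sim H_n\sim G^{\rm fi}_n$. ∎
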